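# When Is Structured Prediction Faster than $1/n$? A Characterization of Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liu proved generalization bounds of order $1/n$, up to logarithms, for structured prediction and asked whether faster convergence is possible. Bounds that are uniform over distributions cannot be faster. We therefore study the learning curve of each fixed distribution and answer the question with necessary and sufficient conditions. These hold for arbitrary scoring classes, arbitrary margins, and outputs of unbounded size. For separable data and a general loss, we characterize every achievable rate by one kind of infinite tree. For metric losses such as the Hamming loss, a single number attached to these trees gives the optimal coefficient of $1/n$ up to absolute constants, and error $o(1/n)$ is achievable exactly when this number vanishes. For noisy data, either the excess risk can be made almost exponentially small, or no prescribed rate faster than $n^{-1/2}$ is achievable. We evaluate the conditions for three families of linear factor graph models.

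## 1 Introduction

In tagging, parsing and segmentation, the output consists of interdependent parts whose number changes with the input. The loss gives partial credit. Under the normalized Hamming loss, one wrong tag among $l$ costs $1/l$, so mistakes occur at arbitrarily small scales.

Earlier work on convergence rates falls into three groups. The first proves bounds that are uniform over distributions, using margins and factor graph decompositions [1–4], with minimax lower bounds in [5]. The second obtains faster rates under assumptions on the conditional distribution of the output [6]. The third studies *universal rates*, which hold for every distribution with distribution-dependent constants. In realizable binary classification, the optimal universal rate is exponential, $1/n$, or arbitrarily slow [7]. This theory has been extended to the coefficient of $1/n$ [8], to partial and multiclass concepts under the 0–1 loss [9, 10], and to agnostic binary classification [11].

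Li and Liu [1] conclude by asking whether structured prediction can converge faster than $1/n$. A uniform bound cannot, except in trivial cases, because a decisive input may have probability $1/n$. In the universal setting, their question has three parts.

(1.) Which rates can a given model achieve? The known trichotomy does not survive partial credit. For regression with the absolute loss, Attias et al. [12] showed that infinitely many optimal rates occur, without a general characterization of them.

(2.) When is the error $o(1/n)$? It does not suffice that mistakes of each fixed size disappear quickly, since many small mistakes can add up.

(3.) Can the rate exceed $1/n$ when the labels are noisy and nothing is assumed about the noise?

We answer all three. Theorem 1 characterizes learnability at every rate from exponential downwards. Theorem 2 determines the coefficient of $1/n$ and decides when it can be made zero. Theorem 3 gives a dichotomy for noisy data. The results are statistical, and we make no claim of computational efficiency.

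Section 2 gives the definitions, Section 3 states the results and applications, and Section 4 concludes. All proofs are in the appendices.

## 2 Preliminaries

**Notations.** The input space $\mathcal X$ is Polish and the output space $\mathcal Y$ is countable. Each input $x$ has a finite set $\mathcal Y_x\subseteq\mathcal Y$ of at least two outputs, which is Borel in $x$. Typically $\mathcal Y_x=\mathcal Y_1\times\dots\times\mathcal Y_{l(x)}$ with $l(x)$ unbounded. Labels and predictions at $x$ belong to $\mathcal Y_x$.

**Factor graphs and scoring function.** A scoring class is a set $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $f_\theta(x,y)\in\mathbb R$ is jointly Borel. The standard example is $f(x,y)=\langle w,\Psi(x,y)\rangle$, where $\Psi(x,y)=\sum_h\Psi_h(x,y_h)$ sums over the factors of a graph [2]. Our theorems do not require this form.

**Margin and separability.** Fix a function $\rho(y,y')\ge0$. We say that $f$ *separates* $(x,y)$ if
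$$f(x,y)-f(x,y')>\rho(y,y')\quad\text{for all }y'\in\mathcal Y_x\setminus\{y\}.$$
Thus $f$ separates at most one output at each input. A finite sample is *separable* if one $f\in\mathcal F$ separates all its examples. A distribution $P$ is *separable* if $\sup_fP(f\text{ separates }(x,y))=1$. In that case i.i.d. samples from $P$ are almost surely separable. Realizable learning of a class of predictors $h$ is the case $\rho=0$, $f(x,y)=\mathbb I\{h(x)=y\}$.

**Learning.** The risk of a predictor under a loss $L$ is $R(h)=\mathbb E_PL(h(x),y)$. A learner is a universally measurable, possibly randomized map from $n$ i.i.d. examples to a predictor $\hat h_n$. A *rate* is a nonincreasing function $\varphi:(0,\infty)\to(0,1]$ with $\varphi(t)\to0$ and $\varphi(t)\ge e^{-t}$.

Following [7], $\mathcal F$ is *learnable at rate $\varphi$* if there is a learner such that every separable $P$ has constants $C,c>0$ with
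$$\mathbb ER(\hat h_n)\le C\varphi(cn)\quad\text{for all }n.$$

**Definition 1 (Ambiguity).** A *random labeling* $\pi$ of size $m$ consists of inputs $x_1,\dots,x_m$ and a distribution of $Y=(Y_1,\dots,Y_m)\in\prod_i\mathcal Y_{x_i}$. Its *ambiguity* is
$$W(\pi)=\sum_{i=1}^m\mathbb E\min_{a\in\mathcal Y_{x_i}}\mathbb E\big[L(a,Y_i)\mid Y_{-i}\big].$$
This is the least total loss of guessing each output from all the others.

**Definition 2 (Trees).** A *tree* is an infinite rooted tree with the following structure. Each node carries a random labeling and has one outgoing edge for each labeling in its support. The examples on the edges of every finite path from the root form a separable sample. The root has depth 1.

A tree is *above* $\tau$ if every node of depth $k$ and size $m$ has $W>\tau(k,m)$. For a number $w\ge0$, a *$w$-tree* is a tree above the constant $w$. For a rate $\varphi$, a *$\varphi$-tree* is a tree above $k^2m\,\varphi(km)$.

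A *Littlestone tree* is a tree in which every node has one input and is uniform on two distinct outputs $a,b$. The *gap* of that node is $L(a,b)$.

## 3 Main Results

### 3.1 General Loss Case

**Assumption 1.** *The loss takes values in $[0,1]$, and $L(a,y)=0$ if and only if $a=y$.*

Under this assumption a Littlestone tree is a $0$-tree. Conversely, a $0$-tree yields a Littlestone tree: at each node, keep two labelings and one input on which they differ.

**Theorem 1.** *Under Assumption 1, for every rate $\varphi$, the class $\mathcal F$ is learnable at rate $\varphi$ if and only if it has no $\varphi$-tree.*

**Remark 1 [Sketch of Theorem 1.]** The theorem requires no regularity of $\varphi$ beyond the definition of a rate. If $\liminf t\varphi(t)=0$, a $\varphi$-tree exists exactly when a Littlestone tree does. Hence any prescribed rate faster than $1/n$ already implies an exponential one. For $\varphi(t)=\min(1,1/t)$, the condition at depth $k$ is $W>k$. In binary classification, the uniform labeling of $d$ shattered points has $W=d/2$, so the VCL trees of [7] are examples of this obstruction. The same definition handles all slower rates.

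### 3.2 Metric Loss Case

**Assumption 2.** *The loss takes values in $[0,1]$ and is a metric on each $\mathcal Y_x$.*

The normalized Hamming loss and a truncated, rescaled edit distance satisfy this assumption. Define
$$w^*=\sup\{w\ge0:\mathcal F\text{ has a }w\text{-tree}\},\qquad\sup\emptyset=0.$$

**Theorem 2.** *Under Assumption 2, the following hold.*

*1) If $w^*<\infty$, there is a learner such that every separable $P$ satisfies*
$$\limsup_{n\to\infty}\,n\,\mathbb ER(\hat h_n)\le24\,w^*.$$

*2) For every learner and every $0\le w<w^*$, some separable $P$ satisfies*
$$\limsup_{n\to\infty}\,n\,\mathbb ER(\hat h_n)\ge w/8.$$

**Corollary 1.** *Under Assumption 2, exactly one of the following holds.*

*(i) There is no Littlestone tree, and $\mathcal F$ is learnable at rate $e^{-n}$.*

*(ii) There is a Littlestone tree and $w^*=0$. One learner has error $o(1/n)$ on every separable distribution, but no rate with $\liminf t\varphi(t)=0$ is achievable.*

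*(iii) $w^*>0$. Every learner has error at least $c/n$ infinitely often, for some separable distribution and some $c>0$.*

**Remark 2 [Sketch of Theorem 2.]** Corollary 1 answers the question of [1] for separable data. For binary classification, the coefficient of $1/n$ is governed by the VCL dimension [8], and regime (ii) is empty. The delicate case here is $w^*=0$. One learner must then beat $w/n$ for all $w>0$ at once, although a validation sample cannot in general resolve differences of order $o(1/n)$.

**Application 1.** Consider a pairwise Markov network with tied weights. The input is a graph from a family $\mathbb G$, with an observation $x_v$ at each vertex. Observations and tags range over fixed finite alphabets containing $0$ and $1$. The score is
$$f(x,y)=\sum_vw_1(x_v,y_v)+\sum_{\{u,v\}\in E}w_2(y_u,y_v),$$
where $w_2$ is symmetric and the $N$ weights are unrestricted. Take $\rho=0$ and the normalized Hamming loss. Let $\kappa_j$ be the supremum over $\mathbb G$ of the fraction of vertices in components of size greater than $j$, and let $\kappa=\lim_j\kappa_j$.

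**Corollary 2.** *For this model, $\kappa/2\le w^*\le N\kappa$. Regime (i) holds if component sizes are bounded, regime (ii) if they are unbounded and $\kappa=0$, and regime (iii) if $\kappa>0$.*

The graph alone therefore decides the regime. Chains, trees and grids of unbounded size have $\kappa=1$, and their optimal rate is exactly $1/n$.

**Application 2.** Consider linear scores with $\|w\|\le1$ in a separable Hilbert space. Use the loss-scaled margin $\rho=L$, as in max-margin Markov networks [4] and the additive margin loss of [1, 2]. Suppose that for some $\alpha\in[0,1)$,
$$\|\Psi(x,y)-\Psi(x,y')\|\le L(y,y')^\alpha,$$
and put $q=2-2\alpha$.

**Corollary 3.** *Under Assumption 2, error $o(1/n)$ is achievable if $\alpha\ge1/2$, and the rate $n^{-1/q}$ is achievable if $\alpha<1/2$. Both claims are sharp for a unary model with the Hamming loss. For $\alpha\ge1/2$, that model is in regime (ii). For $\alpha<1/2$, it admits no rate with $\liminf t^{1/q}\varphi(t)=0$.*

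**Remark 3 [Sketch of Application 2.]** These models have no Littlestone tree with gaps bounded away from zero, yet they can be as slow as $n^{-1/2}$. Ruling out large gaps is thus insufficient for $o(1/n)$, which is why Definition 1 sums over many inputs. Rates outside the binary trichotomy have counterparts in regression [12]. The contribution of Theorems 1 and 2 is the exact criterion.

### 3.3 Noisy Case

Now let $P$ be arbitrary, with Bayes risk $R_B$. On an example $(x,y)$, charge $f$ the loss $L(a,y)$ if it separates $(x,a)$, and charge it $1$ if it separates nothing at $x$. Let $R^*\ge R_B$ be the infimum of the expected charge over $\mathcal F$. For $\rho=0$ and unique maximizers, $R^*$ is the best task risk in the class.

**Theorem 3.** *Under Assumption 2, the following hold.*

*1) Suppose there is no Littlestone tree, and let $0\le\psi(n)=o(n)$. There is a learner such that, for every $P$ and every $r$ with $r\ge R^*$ or $r>R_B$,*
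$$\Pr\{R(\hat h_n)>r\}\le e^{-\psi(n)}\quad\text{for all sufficiently large }n.$$

*2) Suppose there is a Littlestone tree, and let $\liminf\sqrt n\,\varphi(n)=0$. For every learner, some $P$ satisfies $\mathbb ER(\hat h_n)-R^*\ge\varphi(n)$ infinitely often.*

**Remark 4 [Sketch of Theorem 3.]** With noise, convergence faster than $1/n$ is possible exactly in regime (i), and it is then almost exponential. The $o(1/n)$ rate of regime (ii) does not survive. Hanneke and Moran [11] proved the corresponding dichotomy for binary classification. Unlike [6], the theorem assumes nothing about the conditional distribution.

**Application 3.** Consider linear scores whose weights and features are bounded in $\mathbb R^N$ or in a separable Hilbert space. As in [1], write $\rho_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y')$. Let $\ell\ge0$ be $\mu$-Lipschitz with $\ell\ge1$ on $(-\infty,0]$.

**Corollary 4.** *Under Assumption 2, for every $0\le\psi(n)=o(n)$ there is a learner with the following property. For every $P$ and all sufficiently large $n$, with probability at least $1-e^{-\psi(n)}$,*
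$$R(\hat h_n)\le\inf_{f\in\mathcal F}\mathbb E\,\ell(\rho_f(x,y)).$$

Corollary 3 of [1] bounds the task risk by the same quantity plus a remainder of order at best $1/n$. Here the remainder is zero. In exchange, the learner is different and the required sample size depends on $P$.

## 4 Conclusion

Infinite trees of ambiguous labelings determine when structured prediction converges faster than $1/n$, with or without noise. For separable data they determine all achievable rates. Two questions remain: a description of the noisy rates slower than $n^{-1/2}$, and efficient learners for regime (ii).

## A Proof of Theorem 1

### A.1 Preliminaries

A *family* $\mathcal G$ is a set of finite samples closed under reordering. A random labeling *lies in* $\mathcal G$ if every sample in its support does. The family is *exact* for $P$ if, for every $m$, an i.i.d. sample of size $m$ belongs to it almost surely.

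**Lemma 1** (Gale–Stewart determinacy with [7, Theorem B.1]). *Let two players alternate forever, with Player I moving in a Polish space and Player II in a countable set. Suppose that the plays won by II form a coanalytic set, and that each such win is decided by a finite prefix. Then either I has a winning strategy, or II has a universally measurable one.*

**Lemma 2.** *Suppose there is no tree above $\tau$. There is a procedure that, after reading any $t$ examples, holds an integer $k_t\ge1$ and a family $\mathcal G_t$ with these properties:*

*(a) Every random labeling of size $m$ lying in $\mathcal G_t$ has $W\le\tau(k_t,m)$.*

*(b) On an i.i.d. stream from a separable $P$, almost surely $(k_t,\mathcal G_t)$ is eventually constant and the final family is exact.*

*Proof.* Consider the following game. In round $k$, Player I presents a random labeling with rational probabilities. The move is *legal* if $W>\tau(k,m)$, where $m$ is its size. Player II selects a labeling from its support. Player II wins if some move of I is illegal, or if the selected examples cease to be separable.

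A winning strategy for I would give a tree above $\tau$. The separable samples of each size form an analytic set, being the projection of a Borel set along $\Theta$. Lemma 1 therefore gives II a universally measurable winning strategy $\sigma$.

At a position $p$ before round $k$, call a sample *forbidden* if it is the answer of $\sigma$ to some legal move. Let $\mathcal G(p)$ consist of the samples with no forbidden reordering. Only countably many moves use given inputs, so membership is universally measurable. No legal move lies in $\mathcal G(p)$, since the answer to it belongs to its support. As $W$ is continuous in the probabilities, (a) holds for $(k,\mathcal G(p))$.

The procedure starts at the empty position and cuts the stream into blocks of lengths $1;\ 1,2;\ 1,2,3;\dots$. When a block is forbidden, it extends $p$ by the first move witnessing this, with the block as the answer. Its state is the current pair $(k,\mathcal G(p))$.

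Almost surely every prefix of the stream is separable. Infinitely many extensions would then be a play lost by $\sigma$, so the state stabilizes. If $\mathcal G_t$ is not exact, the forbidden samples of some size have positive probability, and almost surely a later block causes an extension. Hence the final family is almost surely exact. ∎

Below, $T\cup z$ denotes the sample $T$ with the example $z$ appended.

**Lemma 3.** *Suppose that every random labeling of size $m+1$ lying in $\mathcal G$ has $W\le w$. There is a randomized rule $A_{\mathcal G}$ such that, for every $P$ and independent $T\sim P^m$ and $z=(x,y)\sim P$,*
$$\mathbb E\big[L(A_{\mathcal G}(T,x),y)\,\mathbb I\{T\cup z\in\mathcal G\}\big]\le\frac w{m+1}.$$

*Proof.* Fix $m+1$ inputs and let $V$ be the finite set of their labelings in $\mathcal G$. Consider the rules that guess $v_i$ from $(i,v_{-i})$. Against a distribution $\pi$ on $V$, the best rule has total expected loss $W(\pi)\le w$. By the minimax theorem, one randomized rule has total expected loss at most $w$ on every $v\in V$. If $V$ is empty, use any rule. The choice depends only on $V$ and the output sets, which have countably many possibilities, so it can be made measurably.

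Given $(T,x)$, insert $x$ at a uniformly random position $i$ and apply this rule. For each $i$, the completed sample has law $P^{m+1}$. Averaging over $i$ proves the claim. ∎

For $\tau=0$, property (a) shows that $\mathcal G_t$ contains at most one single-example sample at each input. Call the predictor that returns this label, or a default label if there is none, the *stream predictor*. By (b), on a separable stream it almost surely has risk zero from some time on.

**Lemma 4.** *If there is no Littlestone tree, then $\mathcal F$ is learnable at rate $e^{-n}$.*

*Proof.* Take two disjoint samples of size $m=\lfloor n/2\rfloor$. For every $t\le m$, cut the first into $\lfloor m/t\rfloor$ streams of length $t$, and give each stream predictor weight $2^{-t}/\lfloor m/t\rfloor$. Discard the predictors that err on the second sample. Output the weighted plurality vote of the rest.

Let $e_t$ be the misclassification probability of a predictor from a stream of length $t$. Choose $t_0$ with $\Pr(e_{t_0}=0)\ge3/4$ and put $a=2^{-t_0-1}$. Choose $t_1$ with $2^{-t_1}\le a/4$. Then choose $\varepsilon>0$ with $\Pr(0<e_t\le\varepsilon)\le a/4$ for all $t\le t_1$.

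By Hoeffding's inequality and a union bound, the following hold with probability at least $1-Ce^{-cn}$:

- At least half of the predictors of length $t_0$ have zero error.
- For each $t\le t_1$, at most a fraction $a/2$ have error in $(0,\varepsilon]$.
- Among the at most $m^2$ predictors, all those with error above $\varepsilon$ are discarded.

The perfect predictors then have weight at least $a$, and the other survivors have weight at most $3a/4$. The vote has risk zero. ∎

### A.2 Lower bound

**Lemma 5.** *Fix a learner and a tree. Let $u_1$ be the root and $n_1=1$. At stage $j\ge2$, after an edge out of $u_{j-1}$ has been selected, we may name any node $u_j$ below that edge, of size $m_j$, and any integer $n_j\ge2m_jn_{j-1}$. The edges can be selected so that some separable $P$ satisfies*
$$\mathbb ER(\hat h_{n_j})\ge\frac{W(u_j)}{8n_j}\quad\text{for all }j\ge2.$$

*Proof.* Select any edge out of the root, and let $z_0$ be an example on it. For $j\ge2$, the distribution $P$ will give mass $1/(4n_j)$ to each example, counted with multiplicity, on the selected edge out of $u_j$. The remaining mass goes to $z_0$. The stages after $j$ have total mass
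$$\sum_{s>j}\frac{m_s}{4n_s}\le\sum_{s\ge j}\frac1{8n_s}\le\frac1{4n_j}.$$
Thus $P$ is well defined. It is separable because every finite path is.

At stage $j$, let $x_1,\dots,x_{m_j}$ be the inputs of $u_j$, and let $y$ be a candidate labeling. Define a measure $Q_i$ as follows. It has the masses of stages $2,\dots,j$, except that it omits the $i$-th example of stage $j$. In addition it gives $z_0$ the mass
$$1-\sum_{s=2}^j\frac{m_s}{4n_s}-\frac1{4n_j}.$$
The measure $Q_i$ depends on $y$ only through $y_{-i}$. Its total mass is $1-1/(2n_j)$, so $Q_i^{n_j}$ has mass at least $1/2$. If $y$ is selected, then $P\ge Q_i$ whatever happens at later stages. Therefore
$$\mathbb ER(\hat h_{n_j})\ge Z(y):=\frac1{4n_j}\sum_i\int\mathbb E\,L(\hat h_S(x_i),y_i)\,dQ_i^{n_j}(S),$$
where the inner expectation is over the learner's randomness.

In the $i$-th term, the prediction depends on $y$ only through $y_{-i}$. By Definition 1, the mean of $Z$ under the random labeling of $u_j$ is at least $W(u_j)/(8n_j)$. Select an edge on which $Z$ is at least its mean. ∎

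### A.3 Proof of Theorem 1

**Necessity.** Suppose there is a $\varphi$-tree. At stage $j$ of Lemma 5, name a node of depth $D\ge\max(8j^2,2n_{j-1})$ and put $n_j=jDm_j$. Then
$$\mathbb ER(\hat h_{n_j})\ge\frac{D^2m_j\varphi(Dm_j)}{8jDm_j}\ge j\,\varphi(n_j/j).$$
This exceeds $C\varphi(cn_j)$ whenever $j>\max(C,1/c)$.

**Sufficiency when $\liminf t\varphi(t)=0$.** We show that a Littlestone tree yields a $\varphi$-tree. Pass to the subtree below a root edge $(x_0,y_0)$. Pad each node with $m-1$ copies of $x_0$, labeled $y_0$ deterministically. This preserves separability and leaves the positive ambiguity of the node unchanged. At depth $k$, taking $t\ge k$ and $m=\lceil t/k\rceil$ gives
$$k^2m\varphi(km)\le2k\,t\varphi(t),$$
which can be made arbitrarily small. So if there is no $\varphi$-tree, there is no Littlestone tree, and Lemma 4 applies.

**Sufficiency when $\liminf t\varphi(t)>0$.** Take three disjoint samples of size $m=\lfloor n/3\rfloor$, and put $B=\lfloor\sqrt m\rfloor$. Cut the first into $B$ streams of length $B$ and apply Lemma 2 with $\tau(k,m)=k^2m\varphi(km)$. Let $\mathcal G_{b,t}$ be the family of stream $b$ at time $t$. With $T$ the second sample, put $h_{b,t}=A_{\mathcal G_{b,t}}(T,\cdot)$, drawing and fixing its random seed. Output the candidate minimizing $\hat L(h_{b,t})+b+t$, where $\hat L$ is the total loss on the third sample.

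A variable $U\in[0,1]$ satisfies $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. Conditionally on the candidates, Jensen's inequality gives
$$\mathbb E\max_{b,t}\Big[\frac m2R(h_{b,t})-\hat L(h_{b,t})-b-t\Big]\le\ln\sum_{b,t\ge1}e^{-b-t}\le0.$$
The conditional expected risk of the output is therefore at most
$$\min_{b,t}\Big[2R(h_{b,t})+\frac{2(b+t)}m\Big].$$

By Lemma 2(b), there are $t_0,k_0$ such that, with probability at least $1/2$, a stream has an exact family and $k_{t_0}\le k_0$ at time $t_0$. Use the first such stream in the minimum. Its index is dominated by a geometric variable of mean 2. For $B\ge t_0$, Lemma 3 gives
$$\mathbb ER(\hat h_n)\le2k_0^2\varphi(m)+\frac{2(2+t_0)}m+2^{-B}=\mathcal O(\varphi(m)).$$
Smaller sample sizes are absorbed into the constant. ∎

**Remark 5 [Sketch of proof techniques.]** Turning a winning strategy into forbidden patterns, and placing rapidly decreasing masses along a branch, follow [7]. Lemma 4 adapts the exponential-rate results of [7, 9, 10], and Lemma 3 is a minimax form of one-inclusion prediction [13, 14]. Letting Player I choose both the size of a node and a distribution on its labelings makes the two bounds meet at every rate.

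## B Proof of Theorem 2 and Corollary 1

**Lemma 6.** *Under Assumption 2, suppose there is no $w$-tree. From $m$ examples one can build a family in which every random labeling has $W\le6w$. For every separable $P$, this family is exact with probability $1-o(1/m)$.*

*Proof.* Apply Lemma 2 to $B=\lfloor\sqrt m\rfloor$ streams of length $B$, obtaining families $\mathcal G^1,\dots,\mathcal G^B$. Let $\mathcal G$ consist of the samples belonging to at least $2B/3$ of them. For large $m$, the families are independently exact with probability at least $0.9$ each. By Hoeffding's inequality, $\mathcal G$ is exact with probability at least $1-e^{-B/10}$.

For a nonnegative measure $\nu$ on labelings, define
$$\mathcal E(\nu)=\sum_i\ \sum_{u,v:\,u_{-i}=v_{-i}}\frac{\nu(u)\nu(v)}{\nu\{v':v'_{-i}=v_{-i}\}}\,L(u_i,v_i),$$
where $u,v$ range over the support. For a probability measure this equals $\sum_i\mathbb EL(Y_i',Y_i)$, where $Y_i'$ is a conditionally independent copy of $Y_i$ given $Y_{-i}$. Guessing $Y_i'$ shows $W\le\mathcal E$, and the triangle inequality gives $\mathcal E\le2W$.

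Let $\pi$ lie in $\mathcal G$, and let $\pi_b$ be its unnormalized restriction to $\mathcal G^b$. Since $\mathcal E$ is homogeneous of degree one, $\mathcal E(\pi_b)\le2w$. Every pair $u,v$ survives in at least $B/3$ restrictions, and restriction can only decrease the denominators. Hence
$$\frac B3\,\mathcal E(\pi)\le\sum_b\mathcal E(\pi_b)\le2wB,$$
and $W(\pi)\le6w$. ∎

*Proof of Theorem 2.* Part 2 is Lemma 5 applied to a $w$-tree.

For part 1 with $w^*>0$, there is no $2w^*$-tree. Apply Lemma 6 to $m=\lfloor n/2\rfloor$ examples and Lemma 3 to another $m$. The expected risk is at most $12w^*/(m+1)+o(1/n)$, as required.

Now suppose $w^*=0$. Take three disjoint samples of size $m=\lfloor n/3\rfloor$. For $j=1,\dots,m$, apply Lemma 6 to the first sample with $w=2^{-j}/6$. Let $\mathcal K_j$ be the intersection of the first $j$ resulting families, and let $\mathcal K_0$ contain all samples. For $j\ge1$, random labelings in $\mathcal K_j$ have $W\le2^{-j}$.

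With $T$ the second sample, define the *level* of an example by
$$\lambda(z)=\max\{j\le m:T\cup z\in\mathcal K_j\}.$$
Let $J$ be the least level in the third sample. At an input $x$, if $J\ge1$ and some label has level at least $J$, predict the label of that kind nearest to $A_{\mathcal K_J}(T,x)$. Otherwise predict a label of largest level.

Fix $j_0\ge1$ and take $m\ge j_0$. The family $\mathcal K_{j_0}$ is exact with probability $1-o(1/n)$. Condition on a first sample for which it is, and let $z=(x,y)$ be a test example. Almost surely $J\ge j_0$ and $\lambda(z)\ge j_0$, so the prediction $a$ also has level at least $j_0$. The uniform distribution on $T\cup(x,a)$ and $T\cup(x,y)$ then lies in $\mathcal K_{j_0}$ and has ambiguity $L(a,y)/2$. Thus
$$L(a,y)\le2\cdot2^{-j_0}.$$

Given $T$, the levels of $z$ and of the third sample are i.i.d. Hence $\Pr(\lambda(z)<J)\le1/(m+1)$, and this event contributes at most $2\cdot2^{-j_0}/(m+1)$ to the risk.

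If $\lambda(z)\ge J$, then $y$ is among the labels to which the prediction may be moved, so moving it at most doubles its loss. In this case
$$L(a,y)\le2\sum_{j=j_0}^mL(A_{\mathcal K_j}(T,x),y)\,\mathbb I\{T\cup z\in\mathcal K_j\}.$$
By Lemma 3, the right side has expectation at most $4\cdot2^{-j_0}/(m+1)$.

Therefore $\limsup n\,\mathbb ER(\hat h_n)\le18\cdot2^{-j_0}$. The learner does not depend on $j_0$, so the limit superior is zero. ∎

*Proof of Corollary 1.* If $w^*>0$, there is a $0$-tree and hence a Littlestone tree. The three cases are therefore exclusive and exhaustive. Their conclusions follow from Lemma 4, Theorem 2, and Theorem 1 with the padding argument of Appendix A.3. ∎

## C Proof of Corollary 2

Let $\gamma^*$ be the supremum of the $\gamma\ge0$ for which some Littlestone tree has all gaps above $\gamma$. We first show that every $N$-dimensional linear model with unrestricted weights and $\rho=0$ satisfies
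$$\gamma^*/2\le w^*\le N\gamma^*.$$
The left inequality holds because a node with gap $\gamma$ has ambiguity $\gamma/2$.

For the right inequality we use a compression argument in the manner of [14]. Given a separable sample, take the weight vector of least norm with all margins at least 1. By the optimality conditions and Carathéodory's theorem, it is a conic combination of at most $N$ active constraint vectors. Deleting an example that supplies none of these leaves the vector unchanged. This rule thus makes at most $N$ leave-one-out mistakes.

Under the random labeling at any node of a tree, guessing the conditional mode consequently makes at most $N$ mistakes in expectation. If $W>w$, two labelings in the support must then differ by more than $w/N$ at some input. Keeping that input and those two edges at every node proves $w^*\le N\gamma^*$.

It remains to show that $\gamma^*=\kappa$, and that a Littlestone tree exists exactly when all $\kappa_j$ are positive.

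A separating score has a unique maximizer on each component. It therefore tags isomorphic components with matching observations identically. There are finitely many types of components of size at most $j$, so every branch reaches a node at which no new such type appears. The two outputs there agree on all small components, and the gap is at most $\kappa_j$. Hence $\gamma^*\le\kappa$, and there is no Littlestone tree if some $\kappa_j=0$.

Conversely, suppose all $\kappa_j>0$, and use observations in $\{0,1\}$. Give tag 0 the unary score $0$, tag 1 the score $x_v-\theta$, and every other tag the score $-1$. Reward equal neighboring tags. On any finite sample, a large enough reward makes the maximizer constant on components. A component receives tag 1 if its fraction of ones exceeds $\theta$, and tag 0 if the fraction is below $\theta$.

Fix $\varepsilon\in(0,1)$. Given an open interval $I\subseteq(0,1)$ of remaining values of $\theta$, choose $j>3/|I|$. Choose a graph whose components larger than $j$ cover a fraction above $(1-\varepsilon)\kappa_j$. Give each such component a fraction of ones in the middle third of $I$, and give the other components only zeros. The two open outer thirds of $I$ produce outputs that differ exactly on the large components. Recursing on these thirds gives a Littlestone tree with all gaps above $(1-\varepsilon)\kappa$. ∎

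## D Proof of Corollary 3

We use a passive-aggressive online learner [15], started at zero. After predicting $\hat y\ne y$, it projects its weight vector onto the half-space
$$\langle w,\Psi(x,y)-\Psi(x,\hat y)\rangle\ge L(\hat y,y).$$
The left side was nonpositive before the update, so the step has length at least $L(\hat y,y)^{1-\alpha}$. The squared distance to any separating vector drops by at least $L(\hat y,y)^q$. Hence the losses on every separable sequence satisfy $\sum_tL_t^q\le1$.

Feed this learner the inputs of a node in order. Its prediction at $x_i$ depends on the node's labeling only through $Y_1,\dots,Y_{i-1}$, so some outgoing edge costs it at least $W$. Follow such edges from the root.

If $q\le1$, the ambiguities along this branch sum to at most 1. Thus $w^*=0$, and Theorem 2 applies. If $q>1$, Hölder's inequality gives $W\le m^{1-1/q}$ along the branch. There is then no $\varphi$-tree for $\varphi(t)=\min(1,t^{-1/q})$, and Theorem 1 applies. In either case, the bound on $\sum_tL_t^q$ excludes Littlestone trees with gaps bounded away from zero.

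For sharpness, take inputs $(l,i)\in\mathbb N^2$. Their outputs are sequences of length $l$ in which only the first tag $y_1\in\{\pm1\}$ is free. Put $\Psi=\frac12y_1l^{-\alpha}e_{l,i}$, with $e_{l,i}$ orthonormal. Separation means $y_1w_{l,i}>l^{\alpha-1}$.

At depth $k$, use $m$ fresh inputs of length $l=\lceil(2^{k+1}m)^{1/q}\rceil$ with independent uniform labels. Every path is separable, because the quantities $ml^{-q}$ sum to at most $1/2$. The ambiguity is
$$\frac m{2l}\ge c_km^{1-1/q},$$
where $c_k>0$ does not depend on $m$. Taking $m=1$ gives a Littlestone tree. If $\liminf t^{1/q}\varphi(t)=0$, taking $m=\lceil t/k\rceil$ for a suitable large $t$ at each depth gives a $\varphi$-tree. ∎

## E Proof of Theorem 3

### E.1 Upper bound

**Step 1: a separable Bayes predictor.** Suppose $R^*=R_B$, and choose $f_j$ with expected charge at most $R_B+2^{-j}$. The conditional excess charges are nonnegative and have summable expectations, so they tend to zero almost everywhere. At each input they take finitely many values. Separating nothing has positive excess, because the conditional Bayes risk is at most $1-\max_yP(y\mid x)<1$. Hence, for almost every $x$, all but finitely many $f_j$ separate a Bayes label at $x$.

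There is an infinite index set $I$ such that no input has two labels that are each separated by infinitely many $f_j$ with $j\in I$. Otherwise we could split infinite index sets recursively and obtain a Littlestone tree. Along $I$, the separated label is therefore eventually constant at almost every $x$. Its limit $h^*$ is a Bayes predictor, and the law of $(X,h^*(X))$ is separable.

**Step 2: voting.** Given an i.i.d. input stream, list the stream predictors $g_1,g_2,\dots$ obtained from every labeling of every nonempty prefix, with shorter prefixes first. The first $t$ of them use at most $t$ inputs.

A *voter* uses $t$ inputs to construct $g_1,\dots,g_t$ and another $t$ examples to estimate their risks. It draws an independent index $K$ with $\Pr(K=k)=2^{-k}$. It votes for $g_K$ if $K\le t$ and the estimate for $g_K$ is within $t^{-1/4}$ of the smallest estimate. Otherwise it abstains.

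Suppose again that $R^*=R_B$. By Step 1 and Lemma 2, the infinite list almost surely contains $h^*$, up to a null set. With probability tending to one as $t\to\infty$, three things hold: $K\le t$, the first $t$ entries contain $h^*$, and all estimates are accurate to $t^{-1/4}/2$. The voter then accepts $g_K$ if it equals $h^*$, and rejects it if its excess risk is above $2t^{-1/4}$. Since $g_K$ does not depend on $t$,
$$\Pr(\text{vote for }h^*)\to\Pr(g_K=h^*)>0,\qquad\Pr(\text{vote for a non-Bayes predictor})\to0.$$

Choose $t=t_n\to\infty$ with $t_n(\psi(n)+\ln n)=o(n)$. Run $B=\lfloor n/(4t)\rfloor$ independent voters on half of the data, and let $v$ be their pointwise plurality. If $R^*=R_B$ and $n$ is large, Hoeffding's inequality shows that, with probability at least $1-2e^{-cB}$, the votes for $h^*$ outnumber all votes for non-Bayes predictors together. Then $R(v)=R_B$.

**Step 3: a safeguard.** Fix a countable algebra generating the Borel sets of $\mathcal X$. Enumerate as $s_1,s_2,\dots$ the predictors that are constant on the cells of a finite partition from this algebra, replacing labels outside $\mathcal Y_x$ by a default. These approximate any Borel predictor in probability, so $\inf_jR(s_j)=R_B$ for every $P$.

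On the unused half of the data, let $s$ have the least empirical risk among $s_1,\dots,s_t$. Output $s$ if it beats $v$ empirically by more than $2t^{-1/2}$, and output $v$ otherwise. Except with probability $2(t+1)e^{-2\lfloor n/2\rfloor/t}$, all these estimates are accurate to $t^{-1/2}$. In that event,
$$R(\hat h_n)\le\min\Big\{R(v),\ \min_{j\le t}R(s_j)+4t^{-1/2}\Big\}.$$
If $r>R_B$, the second term is eventually below $r$. Otherwise $r=R^*=R_B$, and Step 2 controls the first term. By the choice of $t_n$, the total failure probability is eventually at most $e^{-\psi(n)}$. ∎

### E.2 Lower bound

We construct a branch $(x_k,y_k)_{k\ge1}$ of a Littlestone tree, with gaps $\gamma_k$. Its inputs are distinct, since both extensions at every node are separable. Choose $y_1$ arbitrarily and put $n_1=1$.

For $k\ge2$, put $p_k=1/(8n_{k-1})$. Choose $n_k\ge8n_{k-1}$ such that
$$\varphi(n_k)\le\frac{\gamma_k}{48}\sqrt{p_k/n_k},$$
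and put $\beta_k=\frac14(n_kp_k)^{-1/2}\le\frac14$. The distribution $P$ gives $x_k$ mass $p_k$. Its label is $y_k$ with probability $(1+\beta_k)/2$, and the other output of the node otherwise. The remaining mass goes to $(x_1,y_1)$.

By the triangle inequality, predicting $c$ instead of $y_k$ at $x_k$ increases the conditional risk by at least $\beta_kL(c,y_k)$. Hence the branch is Bayes optimal. Its finite prefixes are separable and $\sum_{j>k}p_j\le1/(7n_k)$, so $R^*=R_B$.

It remains to choose $y_k$ between the two outputs $a,b$ of the node. Let $P_a,P_b$ be the two resulting distributions, with all mass after level $k$ moved to $(x_1,y_1)$. Their Kullback–Leibler divergence is
$$p_k\beta_k\ln\frac{1+\beta_k}{1-\beta_k}\le3p_k\beta_k^2.$$
By Pinsker's inequality, their $n_k$-fold products are within total variation $\sqrt{3/32}<1/3$.

Every prediction is at distance at least $\gamma_k/2$ from $a$ or from $b$. So for some $y_k\in\{a,b\}$, the event $L(\hat h_{n_k}(x_k),y_k)\ge\gamma_k/2$ has probability at least $1/3$ under $P_{y_k}^{n_k}$. Under $P^{n_k}$ it has probability at least $1/3-1/7>1/6$, whatever the later choices are. Therefore
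$$\mathbb ER(\hat h_{n_k})-R^*\ge\frac{p_k\beta_k\gamma_k}{12}\ge\varphi(n_k)\quad\text{for all }k\ge2.\qquad∎$$

**Remark 6 [Sketch of proof techniques.]** Relabeling short streams and treating the Bayes-optimal case separately follow the approach of [11]. A structured input may have many Bayes labels, among which correct votes can split. The random index $K$ prevents this from affecting the outcome by reserving a fixed share of the votes for one Bayes predictor.

## F Proof of Corollary 4

Take the constant margin $\rho=1/(2\mu)$. If $\|w\|_2\le\Lambda$ and $\|\Psi\|_2\le M$, the structured perceptron makes at most $(2M\Lambda/\rho)^2$ mistakes on any separable sequence [16]. So there is no Littlestone tree.

Put $r=\inf_f\mathbb E\ell(\rho_f)$. The surrogate dominates the task loss of a maximizer of $f$, so $r\ge R_B$. If $r>R_B$, Theorem 3 applies directly.

Suppose $r=R_B$, and write $p(x)=\max_yP(y\mid x)>0$. Where $f$ separates nothing, the surrogate is at least $1/2$ on one label and at least $1$ on all others. Its conditional mean there is at least $1-p(x)/2$, while the conditional Bayes risk is at most $1-p(x)$. Hence
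$$\tfrac12\,\mathbb E\big[p(X)\,\mathbb I\{f\text{ separates nothing at }X\}\big]\le\mathbb E\ell(\rho_f)-R_B.$$
Along a minimizing sequence, the probability of separating nothing therefore tends to zero. Elsewhere the charge is at most the surrogate, so $R^*=R_B=r$. Theorem 3 applies again. ∎
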